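# Random points, subadditivity, orbit complexity and entropy: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of two results of Galatolo, Hoyrup and Rojas: (i) for an ergodic endomorphism of a computable probability space, the symbolic orbit complexity of every Martin-Löf random point is the Kolmogorov–Sinaï entropy, and so are its upper and lower orbit complexities if the space is compact; (ii) for a computable, or merely continuous, map of a compact computable metric space, the supremum of the orbit complexities is the topological entropy. Both come from one elementary inequality for subadditive sequences. For (i) we combine it with a known lemma of Kučera type, which we reprove from the mean ergodic theorem. For (ii) we combine it with compactness.

**Contents**

1. Introduction
2. Preliminaries
3. Subadditivity and statistics of random points
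4. Measure-theoretic entropy
5. Agreement of the two orbit complexities at random points
6. Topological entropy

## 1. Introduction

Entropy counts the bits per unit of time needed to describe a dynamical system. Kolmogorov complexity lets us make the same count for a single orbit. For continuous maps of compact spaces, Brudno [Bru83] and White [Whi93] showed that the two counts agree almost everywhere with respect to any ergodic measure. In a computable system one can ask whether they agree at every Martin-Löf random point.

Galatolo, Hoyrup and Rojas [GHR10] proved that they do, for two ways of recording an orbit. Listing the atoms it visits in a computable partition leads to the *symbolic orbit complexity* $\mathcal K_\mu(x,T)$. Listing approximations of its points leads to the *upper and lower orbit complexities* $\overline{\mathcal K}(x,T)$ and $\underline{\mathcal K}(x,T)$. The definitions are recalled in sections 4 and 5. We prove their theorem in the following form.

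**Theorem** (4.2.1 and 5.1). *Let $T$ be an ergodic endomorphism of a computable probability space $(X,\mu)$, and let $x$ be $\mu$-random. Then $\mathcal K_\mu(x,T)=h_\mu(T)$. If $X$ is compact, then also*
$$\underline{\mathcal K}(x,T)=\overline{\mathcal K}(x,T)=h_\mu(T).$$

The equality for $\underline{\mathcal K}$ is not in [GHR10], but it needs no extra work here. The same method gives their topological theorem, which they state for computable maps.

**Theorem** (6.2.1). *Let $T$ be a continuous map of a compact computable metric space $X$ into itself. Then*
$$\sup_{x\in X}\underline{\mathcal K}(x,T)=\sup_{x\in X}\overline{\mathcal K}(x,T)=h(T).$$

The proof of the first theorem in [GHR10] passes to symbolic models. There it applies the Levin–Schnorr theorem and V'yugin's effective Birkhoff and Shannon–McMillan–Breiman theorems [Vyu98]. It then compares the two complexities by coding errors of small density along an orbit. The second theorem is obtained from an effective version of the dimension theory of entropy, an approach recently extended by Dinowitz [Din26]. As noted in [GHR10], it also follows from the Brudno–White theorem and the variational principle.

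V'yugin's theorems have since received other proofs. Bienvenu, Day, Hoyrup, Mezhirov and Shen [BDH+12] extended a lemma of Kučera [Kuč85]: under an ergodic endomorphism, a random orbit cannot stay in an r.e. open set of measure less than one. From this and the classical Birkhoff theorem they deduced the effective one; see also [FGMN12]. Hoyrup [Hoy12] built on this to prove the effective Shannon–McMillan–Breiman theorem with a true limit, using martingale convergence and an ergodic theorem for certain non-computable observables. His result can also be derived from the upcrossing inequalities of Hochman [Hoc09]. Hochman already exploits the approximate subadditivity of complexity, through a multi-scale covering lemma.

Of these tools we keep only the Kučera-type lemma. Up to an additive constant, both kinds of complexity are subadditive along orbits and upper semi-computable. A greedy cutting of orbits, combined with the lemma, shows that such a sequence grows at the same rate at each random point as it does in the mean. It then remains to compute means, which takes a few lines of Shannon's inequalities. Neither the Shannon–McMillan–Breiman theorem nor the Levin–Schnorr theorem is used, and Birkhoff's theorem for random points is obtained on the way. The same cutting, combined with compactness, gives the topological theorem.

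The cutting argument is taken from the proofs of Kingman's theorem by Katznelson and Weiss [KW82] and Steele [Ste89]. Its use with compactness follows the concatenation argument of Furstenberg [Fur67] and Bowen [Bow73]; see Simpson [Sim15] for the link with complexity in subshifts. Our contribution is the reduction of both theorems to these elementary steps. Apart from basic measure theory and computability, the proofs assume only the mean ergodic theorem and the textbook facts stated in sections 2.3 and 4.1.

## 2. Preliminaries

Logarithms are in base 2. We write $S_ng=\sum_{j<n}g\circ T^j$ and $A_ng=S_ng/n$.

### 2.1. Computable probability spaces

A *computable metric space* is a complete metric space $(X,d)$ with a dense sequence of *ideal points* $s_i$ whose mutual distances are uniformly computable. An *ideal ball* is an open ball with ideal centre and positive rational radius. An *r.e. open set* is a recursively enumerable union of ideal balls. These sets are effectively closed under finite intersections and r.e. unions. If $\rho>0$ is computable, then $B(s_i,\rho)$ and the complement of the closed ball $\overline B(s_i,\rho)=\{y:d(s_i,y)\le\rho\}$ are r.e. open, uniformly in $i$ and $\rho$.

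A *computable probability space* is such a space with a Borel probability measure $\mu$ for which $\mu(U)$ is lower semi-computable, uniformly in the r.e. open set $U$. This is equivalent to computability of $\mu$ in the Prokhorov metric [HR09].

An *endomorphism* is a measure-preserving map $T:X\to X$ that is computable on a set $D$ of full measure, where $D$ is an intersection of uniformly r.e. open sets. Computability on $D$ means that from an r.e. open set $U$ one can compute an r.e. open set $U^*$ with $T^{-1}U\cap D=U^*\cap D$.

### 2.2. Algorithmic randomness

A *test* is a sequence of uniformly r.e. open sets $U_n$ with $\mu(U_n)<2^{-n}$. A point is *$\mu$-random* if it lies outside $\bigcap_nU_n$ for every test. The set $R$ of random points has measure one. The following basic facts are from [HR09], and the proof of (3) follows [GHR10].

**Lemma 2.2.1.** *Let $T$ be an endomorphism of a computable probability space $(X,\mu)$.*

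1. *Every r.e. open set of full measure contains $R$.*
2. *$R\subseteq D$ and $T(R)\subseteq R$.*
3. *From $i$ and rationals $0<a<b$ one can compute $\rho\in[a,b]$ such that $\mu\{y:d(s_i,y)=\rho\}=0$.*

*Proof.* (1) By using all smaller rational radii, enumerate the given set $U$ as a union of ideal balls $B_l$ with $\overline B_l\subseteq U$. Given $n$, search for $k$ with $\mu(B_1\cup\dots\cup B_k)>1-2^{-n}$. The resulting sets $X\setminus(\overline B_1\cup\dots\cup\overline B_k)$ form a test, and each contains $X\setminus U$.

(2) By (1), $R\subseteq D$. If $(U_n)$ is a test, so is $(U_n^*)$. For $x\in D$, the condition $Tx\in\bigcap_n U_n$ implies $x\in\bigcap_n U_n^*$.

(3) For a closed rational interval $J$, the mass $\mu\{y:d(s_i,y)\in J\}$ is upper semi-computable. Among more than $2^k$ disjoint intervals, one has mass below $2^{-k}$. So we can find by search nested non-degenerate closed rational intervals $J_k\subseteq[a,b]$ with length and mass below $2^{-k}$. Let $\rho$ be their common point. ∎

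We call the balls $B(s_i,\rho)$ given by (3) *good*.

By (2) we may regard $T$ as a map of $R$, and we do so whenever a measure is present. A subset of $R$ is *effectively open* if it is the trace on $R$ of an r.e. open set. It is *decidable* if both it and its complement in $R$ are effectively open. We use three consequences of these definitions.

* **(R1)** Both classes are effectively closed under $T^{-1}$. The decidable sets are effectively closed under Boolean operations. Their measures are uniformly computable, since $\mu(I)$ and $1-\mu(I)$ are both lower semi-computable.
* **(R2)** Every effectively open set is, uniformly, the union of a computable sequence of disjoint decidable sets. Indeed, an ideal ball is an r.e. union of concentric good balls, and their traces are decidable by (1). Remove from each term of the enumeration the preceding ones.
* **(R3)** If the sets $W_k\subseteq R$ are uniformly effectively open and $\mu(W_k)\le\theta^k$ for some $\theta<1$, then $\bigcap_kW_k=\emptyset$, because a subsequence is the trace of a test. In particular, a decidable null set is empty.

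### 2.3. Kolmogorov complexity

Let $K(u)$ be the prefix complexity of a finite word $u$ over $\mathbb N$. We need the following standard properties [LV08].

* **(K1)** $K$ is upper semi-computable, and $\sum_u2^{-K(u)}\le1$. In particular, at most $2^t$ words have $K(u)\le t$.
* **(K2)** Applying a fixed computable map increases $K$ by at most a constant. We fix an integer $c\ge0$ such that $K(uv)\le K(u)+K(v)+c$ for all $u,v$, and such that deleting the first letter increases $K$ by at most $c$.
* **(K3)** If $P$ is a computable probability distribution on words, then $K(u)\le-\log P(u)+O(1)$.

Let $w$ be a measurable function on $R$ whose values are finitely many words, taken with probabilities $p_u>0$. Its Shannon entropy $H(w)=-\sum_u p_u\log p_u$ satisfies
$$H(w)\le\int K(w(x))\,d\mu(x). \tag{1}$$
Indeed, $\sum_u p_u\log(2^{-K(u)}/p_u)\le\log\sum_u2^{-K(u)}\le0$ by Jensen's inequality and (K1).

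## 3. Subadditivity and statistics of random points

### 3.1. The cost of describing an orbit

In this subsection $T$ is any map of a set $Y$ into itself.

**Definition 3.1.1.** A *cost* is a sequence of functions $f_n:Y\to\mathbb N$, $n\ge1$, such that for some integer $C\ge1$ and all $m,n\ge1$,
$$f_{m+n}\le f_m+f_n\circ T^m,\qquad f_1\le C,\qquad f_n\circ T\le f_{n+1}+C.$$
When $Y=R$, the cost is *effective* if the sets $\{f_n<q\}$ are effectively open, uniformly in $n$ and $q\in\mathbb Q$.

The first two conditions give $f_n\le Cn$.

**Example 3.1.2.** Let $\mathcal V=(V_i)$ be a finite or infinite sequence of subsets of $Y$, finitely many of which cover $Y$. Say that a word $i_0\dots i_{n-1}$ *describes* $x$ if $T^jx\in V_{i_j}$ for all $j<n$. Put
$$\mathcal K_n(x,\mathcal V)=\min\{K(u):u\text{ has length }n\text{ and describes }x\}.$$
Then $f_n=\mathcal K_n(\cdot,\mathcal V)+c$ is a cost. Its three properties follow, respectively, from concatenating descriptions, from the finite subcover, and from deleting a first letter. Moreover,
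$$\{f_n<q\}=\bigcup_{K(i_0\dots i_{n-1})+c<q}\ \bigcap_{j<n}T^{-j}V_{i_j}. \tag{2}$$
So, by (K1) and (R1), this cost is effective when $Y=R$, $T$ is an endomorphism and the $V_i$ are uniformly effectively open.

Both main theorems rest on the next inequality (compare [KW82, Ste89]).

**Lemma 3.1.3** (Cutting). *Let $(f_n)$ be a cost, let $r>0$ and $L\ge1$, and put*
$$G_L=\{y\in Y:f_m(y)<rm\text{ for some }1\le m\le L\}.$$
*Then for all $n\ge1$,*
$$f_n\le rn+C\,S_n\mathbf 1_{Y\setminus G_L}+CL.$$

*Proof.* We use induction on $n$. For $n\le L$ we have $f_n\le CL$. Let $n>L$. If $x\in G_L$, then $f_n(x)\le rm+f_{n-m}(T^mx)$ for some $1\le m\le L$. If $x\notin G_L$, then $f_n(x)\le C+f_{n-1}(Tx)$. In either case, apply the induction hypothesis to the last term. ∎

### 3.2. Random orbits leave open sets

From here to the end of section 3, $T$ is an ergodic endomorphism of a computable probability space $(X,\mu)$. The mean ergodic theorem says that $\|A_n\mathbf 1_I-\mu(I)\|_1\to0$ for every measurable set $I$. The following lemma and its argument are from [BDH+12].

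**Lemma 3.2.1** (Escape). *Let $U\subseteq R$ be effectively open with $\mu(U)<1$. Then for every $x\in R$ there is $k\ge0$ with $T^kx\notin U$.*

*Proof.* Let $E=\bigcap_{k\ge0}T^{-k}U$, and fix a rational $\delta>0$ with $\mu(U)\le1-2\delta$. Given a decidable set $I$, search for $n$ such that
$$\|A_n\mathbf 1_I-\mu(I)\|_1<\delta\mu(I).$$
Both sides are computable by (R1). When $n$ is found, enumerate
$$I'=I\cap T^{-1}U\cap\dots\cap T^{-n}U.$$
The search succeeds unless $\mu(I)=0$. In that case $I$ is empty, and we enumerate nothing, so $I'=\emptyset$. Thus $I'$ is effectively open, uniformly in $I$, and contains $I\cap E$.

If $T^jy\in I'$ with $0\le j<n$, then $T^jy\in I$ and $T^ny\in U$. Hence
$$\mu(I')=\int A_n\mathbf 1_{I'}\,d\mu\le\int_{T^{-n}U}A_n\mathbf 1_I\,d\mu\le(\mu(U)+\delta)\mu(I)\le(1-\delta)\mu(I).$$

Now put $W_0=R$. Given $W_k$, split it into disjoint decidable sets $I_l$ by (R2), and put $W_{k+1}=\bigcup_lI_l'$. The sets $W_k$ are uniformly effectively open, contain $E$, and satisfy $\mu(W_k)\le(1-\delta)^k$. By (R3), $E$ is empty. ∎

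### 3.3. A subadditive ergodic theorem for random points

For an effective cost, the sequence $\int f_n\,d\mu$ is subadditive. So the *mean rate* $\gamma=\lim_n\frac1n\int f_n\,d\mu$ exists.

**Theorem 3.3.1.** *Let $T$ be an ergodic endomorphism of a computable probability space, and let $(f_n)$ be an effective cost with mean rate $\gamma$. Then $f_n(x)/n\to\gamma$ for every random point $x$.*

*Proof of the lower bound.* We may assume $\gamma>0$. Take a rational $r$ with $0<r<\gamma$. Integrate Lemma 3.1.3, divide by $n$ and let $n\to\infty$. This gives
$$\gamma\le r+C(1-\mu(G_L)).$$
The sets $G_L$ increase to the effectively open set $U=\{y:f_m(y)<rm\text{ for some }m\}$. Therefore $\mu(U)\le1-(\gamma-r)/C<1$.

By Lemma 3.2.1, some $T^kx$ lies outside $U$. So for all $n$,
$$rn\le f_n(T^kx)\le f_{n+k}(x)+kC.$$
Letting $n\to\infty$ and then $r\to\gamma$ gives $\liminf_n f_n(x)/n\ge\gamma$.

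*Proof of the upper bound.* If $I$ is decidable, then $(S_n\mathbf 1_I)$ is an effective cost with mean rate $\mu(I)$, so the lower bound applies to it. By (R2), the trace $W$ on $R$ of any open set is an increasing union of decidable sets. Hence
$$\liminf_nA_n\mathbf 1_W(x)\ge\mu(W). \tag{3}$$
Fix $m$. Since $f_m=Cm-\sum_{q=1}^{Cm}\mathbf 1_{\{f_m<q\}}$, inequality (3) gives
$$\limsup_nA_nf_m(x)\le\int f_m\,d\mu.$$

Let $0\le i<m\le n$. Cut the time interval $[0,n)$ into blocks of length $m$ starting at times congruent to $i$ modulo $m$, and fewer than $2m$ single steps at the two ends. Subadditivity gives
$$f_n(x)\le2Cm+\sum_{j<n,\ j\equiv i\ (\mathrm{mod}\ m)}f_m(T^jx).$$
Averaging over $i$, we get $f_n(x)\le2Cm+\frac1mS_nf_m(x)$. So $\limsup_nf_n(x)/n\le\frac1m\int f_m\,d\mu$, and we let $m\to\infty$. ∎

**Remark 3.3.2.** The two statistical results of [GHR10] are now immediate. By the Portmanteau theorem, (3) says that $A_ng(x)\to\int g\,d\mu$ for every bounded continuous $g$ and every random $x$.

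Recurrence needs no ergodicity. For decidable $I$, the effectively open set $(R\setminus I)\cup\bigcup_{n\ge1}T^{-n}I$ has full measure by Poincaré's theorem, so it equals $R$. Hence a random point returns to each of its neighbourhoods.

## 4. Measure-theoretic entropy

### 4.1. Entropy and computable partitions

Let $\xi=\{C_1,\dots,C_k\}$ be a finite measurable partition. Let $\xi_n(x)$ be the word listing the indices of the atoms that contain $x,Tx,\dots,T^{n-1}x$. The entropies of $T$ are
$$h_\mu(T,\xi)=\lim_n\tfrac1nH(\xi_n),\qquad h_\mu(T)=\sup_\xi h_\mu(T,\xi).$$
We use three standard facts [Wal82, Chapter 4]:

* $H(v,w)\le H(v)+H(w)$. In particular, $H(\xi_n)\le nH(\xi)$.
* $H(v)\le H(w)$ if $v$ is a function of $w$.
* If a refining sequence of finite partitions generates the Borel $\sigma$-algebra modulo null sets, then $h_\mu(T,\xi)\to h_\mu(T)$ along it.

A *computable partition* is a finite family of disjoint r.e. open sets whose union has full measure. By Lemma 2.2.1(1), it divides $R$ into decidable sets. Each good ball $B$ gives a computable partition $\{B,X\setminus\overline B\}$, and finite joins of these are again computable. The good balls form a countable basis of the topology, so
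$$h_\mu(T)=\sup\{h_\mu(T,\xi):\xi\text{ computable}\}. \tag{4}$$

### 4.2. Symbolic orbit complexity vs entropy

The *symbolic orbit complexity* of $x\in R$ is
$$\mathcal K_\mu(x,T)=\sup_{\xi\text{ computable}}\ \limsup_n\tfrac1nK(\xi_n(x)).$$

**Theorem 4.2.1.** *Let $T$ be an ergodic endomorphism of a computable probability space $(X,\mu)$, and let $x$ be $\mu$-random. Then $\frac1nK(\xi_n(x))\to h_\mu(T,\xi)$ for every computable partition $\xi$. Consequently,*
$$\mathcal K_\mu(x,T)=h_\mu(T).$$

*Proof.* By Example 3.1.2, $K(\xi_n(\cdot))+c$ is an effective cost. To find its mean rate, give each word $u$ of length $n\ge1$ the probability $\mu\{\xi_n=u\}/(n(n+1))$. This distribution is computable by (R1). So (1) and (K3) give
$$H(\xi_n)\le\int K(\xi_n(y))\,d\mu(y)\le H(\xi_n)+\log(n(n+1))+O(1).$$
The mean rate is therefore $h_\mu(T,\xi)$. Apply Theorem 3.3.1 and (4). ∎

## 5. Agreement of the two orbit complexities at random points

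For a map $T$ of a computable metric space and $\epsilon>0$, let
$$\mathcal K_n(x,T,\epsilon)=\min\{K(i_0\dots i_{n-1}):d(s_{i_j},T^jx)<\epsilon\text{ for all }j<n\}.$$
The *upper* and *lower orbit complexities* are
$$\overline{\mathcal K}(x,T)=\lim_{\epsilon\to0}\limsup_n\frac{\mathcal K_n(x,T,\epsilon)}n,\qquad\underline{\mathcal K}(x,T)=\lim_{\epsilon\to0}\liminf_n\frac{\mathcal K_n(x,T,\epsilon)}n.$$
By monotonicity, the limits in $\epsilon$ are suprema and may be taken along the rationals. If $X$ is compact, finitely many of the balls $V_i=B(s_i,\epsilon)$ cover it. In that case $\mathcal K_n(\cdot,T,\epsilon)+c$ is the cost of Example 3.1.2.

**Theorem 5.1.** *Let $T$ be an ergodic endomorphism of a computable probability space $(X,\mu)$ with $X$ compact. For every $\mu$-random point $x$,*
$$\underline{\mathcal K}(x,T)=\overline{\mathcal K}(x,T)=\mathcal K_\mu(x,T)=h_\mu(T).$$

For rational $\epsilon>0$, the cost above is effective on $R$. Let $\gamma_\epsilon$ be its mean rate. By Theorem 3.3.1, $\frac1n\mathcal K_n(x,T,\epsilon)\to\gamma_\epsilon$ for every random $x$. In view of Theorem 4.2.1, it remains to show that $\sup_\epsilon\gamma_\epsilon=h_\mu(T)$.

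*Proof of $\sup_\epsilon\gamma_\epsilon\le h_\mu(T)$.* We argue as in [GHR10]. Cover $X$ by good balls $B_1,\dots,B_k$ of radius less than $\epsilon$. The sets $B_l\setminus\bigcup_{j<l}\overline B_j$ form a computable partition $\xi$. In $\xi_n(x)$, replace each letter $l$ by the index of the centre of $B_l$. By (K2),
$$\mathcal K_n(x,T,\epsilon)\le K(\xi_n(x))+O(1).$$
By Theorem 4.2.1, $\gamma_\epsilon\le h_\mu(T,\xi)\le h_\mu(T)$. ∎

For the converse we isolate the points near the boundary of a partition, as [GHR10] also does. Since only means are involved, we need not count the visits of an orbit to this region or encode them.

*Proof of $\sup_\epsilon\gamma_\epsilon\ge h_\mu(T)$.* Fix a computable partition $\xi=\{C_1,\dots,C_k\}$. Let $F_\epsilon$ be the closed set of points $y$ such that $B(y,2\epsilon)$ lies inside one atom. The atoms are open, so $\mu(F_\epsilon)\to1$ as $\epsilon\to0$. Consider the partition of $R$ induced by
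$$\zeta=\{F_\epsilon,\ C_1\setminus F_\epsilon,\ \dots,\ C_k\setminus F_\epsilon\}.$$
It has at most $k+1$ atoms, and the measure of one of them tends to 1. Hence $H(\zeta)\to0$ as $\epsilon\to0$. Moreover, two points of the same $\zeta$-atom at distance less than $2\epsilon$ lie in the same $\xi$-atom.

For $y\in R$, let $w(y)$ be the first word, in a fixed enumeration, that attains the minimum defining $\mathcal K_n(y,T,\epsilon)$. The function $w$ is measurable. It takes finitely many values, since $K(w(y))\le Cn$. If $w(y)=w(z)$, then $d(T^jy,T^jz)<2\epsilon$ for all $j<n$. Thus $\xi_n$ is a function of $(w,\zeta_n)$, and (1) gives
$$H(\xi_n)\le H(w)+H(\zeta_n)\le\int\mathcal K_n(y,T,\epsilon)\,d\mu(y)+nH(\zeta).$$
Therefore $h_\mu(T,\xi)\le\gamma_\epsilon+H(\zeta)$. Let $\epsilon\to0$ and apply (4). ∎

## 6. Topological entropy

### 6.1. Bowen's definition

Let $T$ be a continuous map of a compact metric space $X$. Let $N(n,\epsilon)$ be the least number of Bowen balls
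$$B_n(y,\epsilon)=\{z:d(T^jy,T^jz)<\epsilon\text{ for all }j<n\}$$
needed to cover $X$. The *topological entropy* is
$$h(T)=\sup_{\epsilon>0}\ \limsup_n\tfrac1n\log N(n,\epsilon).$$

### 6.2. Orbit complexity vs entropy

**Theorem 6.2.1.** *Let $T$ be a continuous map of a compact computable metric space $X$ into itself. Then*
$$\sup_{x\in X}\underline{\mathcal K}(x,T)=\sup_{x\in X}\overline{\mathcal K}(x,T)=h(T).$$

Since $\underline{\mathcal K}\le\overline{\mathcal K}$, two inequalities suffice.

*Proof of $\overline{\mathcal K}(x,T)\le h(T)$.* Fix $m$ and $\epsilon$, and cover $X$ by $N=N(m,\epsilon)$ Bowen balls. For each centre, choose $m$ ideal points within $\epsilon$ of its first $m$ iterates. This gives a finite dictionary of $N$ words, and every orbit segment of length $m$ is described to precision $2\epsilon$ by one of them.

A description of the first $n$ iterates of $x$ is thus determined by $n$ and by $\lceil n/m\rceil$ dictionary entries. So
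$$\mathcal K_n(x,T,2\epsilon)\le\lceil n/m\rceil\,\lceil\log N\rceil+O(\log n),$$
where the implied constant depends on the dictionary. Divide by $n$, and let $n\to\infty$, then $m\to\infty$, then $\epsilon\to0$. ∎

*Proof of $h(T)\le\sup_x\underline{\mathcal K}(x,T)$.* We may assume that the supremum is finite. Let $r$ exceed it, fix $\epsilon>0$, and consider the cost $f_n=\mathcal K_n(\cdot,T,\epsilon)+c$ on $Y=X$.

Every $x$ satisfies $f_m(x)<rm$ for some $m$, so the increasing sets $G_L$ of Lemma 3.1.3 cover $X$. They are open by (2) and the continuity of $T$. By compactness, $G_L=X$ for some $L$. The lemma then gives
$$f_n(x)\le rn+CL\qquad\text{for all }x\in X\text{ and }n\ge1.$$
By (K1), at most $2^{rn+CL}$ words of length $n$ suffice to describe all points of $X$. The points described by one word lie in the Bowen ball of radius $2\epsilon$ around any one of them. Hence $N(n,2\epsilon)\le2^{rn+CL}$ for all $n$. As $\epsilon$ is arbitrary, $h(T)\le r$. ∎
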